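# Eigenvector overlaps of non-Hermitian matrices with critical statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvectors of the $n\times n$ ensemble of García-García, Nishigaki and Verbaarschot, which interpolates between the Gaussian Unitary, Ginibre and Poisson ensembles. Let the temperature parameter be proportional to $n$, and let $N=n(1-\tau^2)\to\infty$, where $\tau\to1$ is the Hermitian limit. We prove that the self-overlap of an eigenvalue grows like $N^{1-\chi}$, where $\chi\in(0,1)$ is the local slope of the number variance. The rescaled overlap converges to a law with moments $\Gamma(2-s)/\Gamma(2-\chi s)$, which reduces to the known inverse gamma law at $\chi=0$. The mean off-diagonal overlap is an incomplete gamma function, and decays as $|z_1-z_2|^{-4+2\chi}$ for $1\ll|z_1-z_2|\ll\sqrt N$. Critical statistics thus has an eigenvector signature that survives unitary invariance.

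## 1. Introduction

The statistical theory of nonorthogonal eigenvectors began with the work of Chalker and Mehlig [1]. If $P_i$ is the spectral projector of an eigenvalue $z_i$, their overlap matrix is $\mathcal O_{ij}={\rm Tr}\,P_iP_j^\dagger$. The entry $\mathcal O_{ii}$ is the squared condition number, or Petermann factor, of $z_i$. For the complex Ginibre ensemble they found that $\mathcal O_{ii}$ is of order $n$, and that the mean of $\mathcal O_{ij}$ decays as $|z_i-z_j|^{-4}$. Bourgade and Dubach [2] and Fyodorov [3] proved that the rescaled self-overlap has an inverse gamma limit.

These laws are robust. The same distribution occurs for spherical and truncated unitary matrices [4] and for complex matrices with independent entries [5]. The mean self-overlap of the elliptic ensemble was computed in [6]. A recent replica calculation finds the same two exponents in all three bulk symmetry classes [7]. An intermediate decay exponent has been seen numerically at the localization transition of nonhermitian banded matrices [8], but we know of no earlier derivation of such an exponent.

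At a Hermitian Anderson transition the number variance is asymptotically linear, and its slope $\chi$ has been linked to fractal dimensions of the eigenvectors [9, 10]. The model of Moshe, Neuberger and Shapiro [11] reproduces these level statistics; see [12] for rigorous results. Its eigenvectors, however, are Haar distributed and carry no information. García-García, Nishigaki and Verbaarschot [13] extended the model to complex matrices and solved for its eigenvalues. They suggested that any multifractality is again hidden by unitary invariance.

For a nonnormal matrix, unitary invariance does not hide the overlaps. We therefore ask whether the overlaps of the model of [13] detect its critical statistics. They do. In the scaling described in the abstract we obtain

$$
\mathcal O_{11}\asymp N^{1-\chi},\qquad 
\mathbb E\,\mathcal O_{12}\asymp-\frac{N^{1-\chi}}{|z_1-z_2|^{4-2\chi}}\quad(1\ll|z_1-z_2|\ll\sqrt N),
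$$

together with the constants, the limit law and the microscopic correlation function.

We start from the product formulas of [1, 2], and follow those papers in separating short from long distances. Our two exact computations generalize theirs to a partially filled Landau level. A regularized determinant then carries the result to every point of the plane. Throughout we treat the matrix model itself, at fixed $n$, and bound the error of the grand canonical approximation.

The model is defined in section 2, and the overlaps are computed in section 3. Section 4 covers strong nonhermiticity and the approach to weak nonhermiticity. The relation with the number variance is derived in section 5, and section 6 contains concluding remarks.

## 2. The model

For $0\le\tau<1$ and $b=e^{-\beta}\in(0,1)$, the ensemble of [13] is

$$
P(C)\,dC\propto dC\;e^{-{\rm Tr}\,C^\dagger C+\frac{b_1}2{\rm Tr}(C^2+C^{\dagger2})}\int_{{\rm U}(n)}dU\,e^{b_2{\rm Tr}\,UCU^\dagger C^\dagger},
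\tag{1}
$$

$$
b_1=\frac{\tau(1-b^2)}{1-b^2\tau^2},\qquad b_2=\frac{b(1-\tau^2)}{1-b^2\tau^2}.
$$

In the notation of [13], $\alpha=b\tau$ and $C$ has been rescaled so that $a_1=1$. We allow $\beta$ and $\tau$ to depend on $n$, subject to

$$
n\to\infty,\qquad \varepsilon^2\equiv\frac{\beta(1+n\beta)}{1-\tau}\to0 .
\tag{2}
$$

For fixed $\tau$, this means $\beta\ll n^{-1/2}$. For $\beta\asymp1/n$, it means $n(1-\tau)\to\infty$. Positive constants $c,c'$ may change from line to line.

### 2.1 Eigenvalues and overlaps

The integral $\int dU\exp{\rm Tr}\,UAU^\dagger B$ is entire in $A$ and in $B$, and is invariant under unitary conjugation of either. It is therefore invariant under all similarity transformations. Hence the Itzykson–Zuber formula applies to (1), as found in [13].

In the Schur form $T$ of $C$, the entries above the diagonal then appear only through ${\rm Tr}\,C^\dagger C$. They are independent standard complex Gaussians, independent of the eigenvalues. This holds for any ordering of the diagonal that is determined by the eigenvalues.

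The left eigenvector of $T$ for $z_1$ has components $\ell_1=1$ and $\ell_k=(z_1-z_k)^{-1}\sum_{j<k}\ell_jT_{jk}$. Conditioning successively on the columns of $T$ gives [2, Theorem 2.2]

$$
\sum_{j\le k}|\ell_j|^2=\prod_{j=2}^k\Big(1+\frac{E_j}{|z_1-z_j|^2}\Big),\qquad \mathcal O_{11}=\sum_{j\le n}|\ell_j|^2 .
\tag{3}
$$

The $E_j$ are independent exponential variables of mean one, independent of the eigenvalues. The same conditioning gives the formula of [1],

$$
\mathbb E[\mathcal O_{12}\mid z_1,\dots,z_n]=-\frac1{|z_1-z_2|^2}\prod_{k\ge3}\Big(1+\frac1{(z_1-z_k)(\bar z_2-\bar z_k)}\Big).
\tag{4}
$$

Let $\mathcal H\subset L^2(\mathbb C)$ be the lowest Landau level, consisting of entire functions times $e^{-|z|^2/2}$. It has the orthonormal basis [14]

$$
\phi_m(z)=\frac{(1-\tau^2)^{1/4}\tau^{m/2}}{\sqrt{\pi m!}}\,{\rm He}_m\Big(z\sqrt{\tfrac{1-\tau^2}\tau}\Big)e^{(\tau z^2-|z|^2)/2},
$$

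understood as a limit at $\tau=0$. Mehler's formula reads

$$
\sum_{m\ge0}b^m\phi_m(z)\overline{\phi_m(w)}=\frac1\pi\sqrt{\frac{1-\tau^2}{1-b^2\tau^2}}\;e^{b_2z\bar w+\frac{b_1}2(z^2+\bar w^2)-\frac12(|z|^2+|w|^2)} .
\tag{5}
$$

The joint eigenvalue density is proportional to the $n\times n$ determinant of this kernel. By the Cauchy–Binet formula it is a mixture of squared Slater determinants. The set $S$ of occupied levels has $n$ elements and weight $\prod_{m\in S}b^m$.

Define $\mu$ by

$$
f(u)=\frac1{1+e^{\beta(u-\mu)}},\qquad \sum_{m\ge0}f(m)=n .
$$

Then $S$ is obtained by occupying each level $m$ independently with probability $f(m)$, and conditioning on $|S|=n$. The correlation functions are

$$
R_k(z_1,\dots,z_k)=\sum_{|I|=k}\mathbb P(I\subset S)\,\Big|\det_{m\in I,\,j\le k}\phi_m(z_j)\Big|^2 .
\tag{6}
$$

Without the conditioning they would be the determinants of the operator $K=\sum_mf(m)|\phi_m\rangle\langle\phi_m|$.

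The coherent states $e_z(w)=\pi^{-1/2}e^{w\bar z-(|w|^2+|z|^2)/2}$ are unit vectors in $\mathcal H$, and $K(z,w)=\langle e_z,Ke_w\rangle/\pi$. Our results are expressed through

$$
\nu(z)=\pi K(z,z),\qquad \chi(z)=1-\nu(z),\qquad 
A(z)=\exp\int_{|w-z|>1}\frac{K(w,w)}{|w-z|^2}\,d^2w .
\tag{7}
$$

The filling fraction $\nu$ lies between 0 and 1. Density profiles of such finite-temperature gases are studied in [15].

### 2.2 Two estimates

**Lemma 1.** *Under (2), for large $n$, all $k\ge1$ and all $z_1,\dots,z_k$,*

$$
\big|R_k-\det K(z_i,z_j)\big|\le c\,k\,n^{-1/4}\det K(z_i,z_j).
$$

*Proof.* Let $M$ be the number of occupied levels before conditioning, and let $\sigma^2=\sum_m f(m)(1-f(m))$ be its variance. Summing the inequality $f(m)-f(m+1)\le(e^\beta-1)f(m)(1-f(m))$ gives $f(0)\le(e^\beta-1)\sigma^2$. If $f(0)<1/2$, we have instead $\sigma^2\ge n/2$. Since $n\beta^2\to0$, in both cases $\sigma^2\ge c\sqrt n$.

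The characteristic function of a Bernoulli sum with variance $\sigma^2$ is bounded by $e^{-2\sigma^2\theta^2/\pi^2}$ for $|\theta|\le\pi$. Fourier inversion and the central limit theorem therefore give $\mathbb P(M=n)\sim(2\pi\sigma^2)^{-1/2}$.

For $|I|=k$, let $M'$ count the occupied levels outside $I$. Then

$$
\mathbb P(I\subset S)=\frac{\mathbb P(M'+k=n)}{\mathbb P(M=n)}\prod_{m\in I}f(m).
$$

If $k\le\sigma^2$, the variance of $M'$ is at least $3\sigma^2/4$. The characteristic functions of $M'+k$ and $M$ then differ by at most $k|\theta|e^{-c\sigma^2\theta^2}$. Hence the two probabilities in the ratio differ by at most $ck/\sigma^2$. For $k>\sigma^2$ this bound is trivial. The ratio is thus $1+O(k/\sigma)$, and all terms in (6) are nonnegative. ∎

Next put $Q(z)=|z-\tau\bar z|^2/(1-\tau^2)$.

**Lemma 2.** *Under (2), for large $n$ and all $z,w$,*

$$
|\nu(z)-f(Q(z))|\le c\varepsilon,\qquad \|(K-\nu(z))e_w\|\le c\varepsilon(1+|w-z|),
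\tag{8}
$$

$$
\nu(w)\le e^{\beta\mu}e^{-(1-b)Q(w)/2}.
\tag{9}
$$

*In particular, $|\nu(w)-\nu(z)|\le c\varepsilon(1+|w-z|)$.*

*Proof.* The numbers $p_m=\pi|\phi_m(w)|^2$ sum to one. For $w=x+iy$, formula (5) gives

$$
\sum_mp_mt^m=\sqrt{\frac{1-\tau^2}{1-\tau^2t^2}}\,\exp\Big[-(1-t)\Big(\frac{(1-\tau)x^2}{1+\tau t}+\frac{(1+\tau)y^2}{1-\tau t}\Big)\Big].
$$

Setting $t=b$ proves (9), because $f(m)\le e^{\beta\mu}b^m$ and $1-\tau b\le2(1-\tau)$.

Let $\kappa=1/(1-\tau)$ and $Q=Q(w)$. Two logarithmic derivatives at $t=1$ show that the mean of $m$ is $Q+\tau^2/(1-\tau^2)$, and that $\sum p_m(m-Q)^2\le3\kappa(\kappa+Q)$. The quantity $(\sqrt m-\sqrt Q)^2$ is bounded both by $(m-Q)^2/Q$ and by $|m-Q|$. Using the first bound for $Q\ge\kappa$ and the second otherwise, we get

$$
\sum_mp_m(\sqrt m-\sqrt Q)^2\le6\kappa .
$$

We have $\mu\le2n$, since $f\ge1/2$ below $\mu$. The squared derivative of $r\mapsto f(r^2)$ is therefore at most

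$$
4\beta^2r^2e^{-2\beta|r^2-\mu|}\le4\beta(1+2n\beta).
$$

It follows that $\|(K-f(Q))e_w\|^2=\sum p_m(f(m)-f(Q))^2\le c\varepsilon^2$. Finally, $\sqrt{Q(z)}$ is a norm bounded by $\sqrt{2\kappa}\,|z|$, so $f(Q(z))$ has Lipschitz constant at most $c\varepsilon$. This proves (8). ∎

## 3. Overlaps at partial filling

### 3.1 Reduction to constant filling

Magnetic translations act unitarily on $\mathcal H$ and shift the coherent states up to phases, which cancel in determinants. We may therefore move the conditioned eigenvalue $z_1$ to the origin.

To prove statements uniformly in $z_1$, it suffices to consider subsequences along which $\nu(z_1)\to\nu_0\in[0,1]$. By (8), the translated operators then converge strongly to $\nu_0\mathbf 1$.

By (3) and (4), we need the conditional mean of $\prod_{k>p}(1+g(z_k))$ in two cases:

* **(D)** $p=1$, $0\le s<2$, and $g(w)=\mathbb E(1+E_2/|w|^2)^s-1$.
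* **(O)** $p=2$, $z_2=\omega\neq0$, $s=1$, and $g(w)=1/[w(\bar w-\bar\omega)]$.

In case (D), $0\le g\le c|w|^{-2s}$ near the origin. In both cases, $g=s|w|^{-2}+O(|w|^{-3})$ at infinity, uniformly for bounded $\omega$.

Let $V$ be the span of $e_{z_1},\dots,e_{z_p}$. Put $K^V=K^{1/2}(1-\Pi)K^{1/2}$, where $\Pi$ projects onto $K^{1/2}V$. The Gram determinant identity gives $\det_{p+k}K=\det_pK\,\det_kK^V$. Since $\langle\psi,K^V\psi\rangle=\min_{v\in V}\|K^{1/2}(\psi-v)\|^2$, we also have

$$
0\le K^V\le K,\qquad {\rm Tr}(K-K^V)\le p,\qquad \pi K^V(w,w)\le\min_{i\le p}\min(1,|w-z_i|^2).
\tag{10}
$$

Thus $|g(w)|K^V(w,w)$ is bounded by $c(1+|w|^{2-2s})$ in case (D), and by $1/\pi$ in case (O). Define

$$
X=(K^V)^{1/2}g\,(K^V)^{1/2},\qquad \Theta=\int|g(w)|K^V(w,w)\,d^2w,
$$

where $g$ acts by multiplication. The operator $X$ is trace class, with $\|X\|_1\le\Theta$. Since $K(w,w)\le1/\pi$ and ${\rm Tr}\,K=n$, we have $\Theta\le c\log n$.

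Now expand the product in correlation functions. Lemma 1 and Hadamard's inequality give

$$
\mathbb E\Big[\prod_{k>p}(1+g(z_k))\,\Big|\,z_1,\dots,z_p\Big]
=(1+o(1))\det(1+X)+O\big(n^{-1/4}(1+\Theta)e^\Theta\big).
\tag{11}
$$

In case (D), $\Theta={\rm Tr}\,X$. In case (O), $\int(|g|-{\rm Re}\,g)\,d^2w$ is finite, and is independent of $\omega$ by scaling. In both cases, therefore, $e^\Theta\le c\,|e^{{\rm Tr}X}|$.

Write $\det(1+X)=e^{{\rm Tr}X}\det_2(1+X)$. The last term of (11) is then negligible whenever $\det_2(1+X)$ stays away from zero. We use the fact that $\det_2$ is Lipschitz on bounded sets of Hilbert–Schmidt operators [16, Theorem 9.2].

**Lemma 3.** *Let $0\le K_n\le1$ be any trace-class operators on $\mathcal H$ that converge strongly to $\nu_0\mathbf1$. In case (O), let $\omega_n\to\omega_0\in\mathbb C$. Form $X_n$ and $A_n=A(0)$ from $K_n$. Then ${\rm Tr}\,X_n-s\log A_n$ and $\det_2(1+X_n)$ have finite limits that depend only on $\nu_0$, $s$ and $\omega_0$.*

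*Proof.* The spaces $V$ converge to a space $V_0$. When $\omega_0=0$, this is the span of $e_0$ and $we_0$.

For $\nu_0>0$, we have $K_n^{1/2}\to\sqrt{\nu_0}$ strongly, so $K_n^V$ converges strongly to $\nu_0$ times the projector onto $V_0^\perp$. For $\nu_0=0$, the same follows from (10). Hence the kernels converge pointwise.

We have

$$
{\rm Tr}\,X_n-s\log A_n=\int\Big(g-\frac{s\mathbf 1_{|w|>1}}{|w|^2}\Big)K_n^V(w,w)\,d^2w-s\int_{|w|>1}\frac{(K_n-K_n^V)(w,w)}{|w|^2}\,d^2w .
$$

The first integral converges by dominated convergence. So does the second over $|w|\le R$, and its remainder is at most $p/R^2$ by (10).

Next split $X_n=X_n'+X_n''$ by restricting $g$ to $|w|\le R$ and to $|w|>R$. The traces and Fredholm series of $X_n'$ converge by Hadamard's inequality and dominated convergence. The bound $\int|K_n^V(u,v)|^2d^2v\le K_n^V(u,u)$ gives

$$
\|X_n''\|_2^2\le\int_{|w|>R}|g|^2K^V_n(w,w)\,d^2w\le c/R^2 .
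\tag{12}
$$

Since $\|X_n\|_2$ is bounded, $\det_2(1+X_n)$ and $\det_2(1+X_n')$ differ by $O(1/R)$, uniformly in $n$. Letting $R\to\infty$ completes the proof. ∎

We may therefore compute these limits with the operator $K_n=\nu_0G_n$, where $G_n$ projects onto the span of $e_0,we_0,\dots,w^{n-1}e_0$. This is a Ginibre spectrum in which each point is kept with probability $\nu_0$.

Let $\gamma_j$ denote a gamma variable of shape $j$. Then $\pi G_n(w,w)=\mathbb P(\gamma_n>|w|^2)$, and so

$$
A_n=\exp(\nu_0\,\mathbb E\log_+\gamma_n)\sim n^{\nu_0}.
\tag{13}
$$

### 3.2 Diagonal overlaps

In case (D) the function $g$ is radial, so $X_n$ is diagonal in the monomial basis. The conditioning removes the monomial of degree zero. For degree $j-1$, with $2\le j\le n$, the eigenvalue is

$$
\nu_0\big[\mathbb E(1+E_j/\gamma_j)^s-1\big]=\frac{\nu_0s}{j-s},
$$

because $\gamma_j/(\gamma_j+E_j)$ has density $jx^{j-1}$ on $[0,1]$. With $\chi=1-\nu_0$, we obtain

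$$
\det(1+X_n)=\prod_{j=2}^n\frac{j-\chi s}{j-s}\sim n^{\nu_0s}\,\frac{\Gamma(2-s)}{\Gamma(2-\chi s)} .
\tag{14}
$$

To identify the limit law, take independent Bernoulli variables $\eta_j$ of mean $1-\chi$, and put

$$
Y_\chi=\lim_{n\to\infty}n^{1-\chi}\exp\Big(-\sum_{j=2}^n\frac{\eta_jE_j}j\Big).
$$

The limit exists almost surely and is positive, since the variances of the summands are summable. The product in (14) is the moment of order $-s$ of the exponential factor. By uniform integrability, $\mathbb E\,Y_\chi^{-s}=\Gamma(2-s)/\Gamma(2-\chi s)$ for all $s<2$.

Combining (11), Lemma 3, (13) and (14) proves the first part of the following theorem.

**Theorem 1.** *Assume (2). For each $0\le s<2$, uniformly in $z\in\mathbb C$,*

$$
\mathbb E\,[\mathcal O_{11}^s\mid z_1=z]=(1+o(1))\,A(z)^s\,\frac{\Gamma(2-s)}{\Gamma(2-\chi(z)s)} .
$$

*If $\chi(z)\to\chi$, then conditionally on $z_1=z$ the ratio $\mathcal O_{11}/A(z)$ converges in distribution to $1/Y_\chi$.*

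For the second part, tilt the law of $\log(\mathcal O_{11}/A)$ by the exponential function. The tilted moment generating functions converge on $(-1,1)$, so the tilted laws converge weakly. Removing the tilt gives vague convergence to a probability measure, and hence weak convergence.

The moments of $Y_\chi$ are of Mittag-Leffler type, with index $\chi$. For $\chi<1$, Mellin inversion gives the density

$$
y\sum_{k\ge0}\frac{(-y)^k}{k!\,\Gamma(2-\chi(k+2))},\qquad y>0 .
$$

At $\chi=0$ this is $ye^{-y}$, the law found in [2, 3]. At $\chi=1/2$ it is $y\,{\rm erfc}(y/2)$, with the standard normalization of erfc. At the other end, $Y_1=1$.

### 3.3 Off-diagonal overlaps

In case (O), with $K_n=\nu_0G_n$, the determinant $\det(1+X_n)$ is the mean of $\prod_{k\ge3}(1+\nu_0g(z_k))$ in the Ginibre ensemble conditioned on $0$ and $\omega$. By Andréief's identity it equals $d_{n-2}(\nu_0)/d_{n-2}(0)$. Here $d_m(\nu)$ is the determinant of the $m\times m$ matrix

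$$
\frac1{\pi(j+1)!}\int w^j\bar w^k\;\bar w(w-\omega)\,[w(\bar w-\bar\omega)+\nu]\,e^{-|w|^2}d^2w,\qquad 0\le j,k<m .
$$

This matrix is tridiagonal. With $x=|\omega|^2$, its diagonal entries are $k+2+\nu+x$. The product of its entries $(k,k+1)$ and $(k+1,k)$ is $x(k+2+\nu)$. Thus

$$
d_{k+1}-(k+2+\nu)d_k=x\,[d_k-(k+1+\nu)d_{k-1}],\qquad d_0=1,\quad d_1=2+\nu+x .
$$

The bracket equals $x^k$. In terms of the Pochhammer symbol,

$$
d_m(\nu)=(2+\nu)_m\sum_{k=0}^m\frac{x^k}{(2+\nu)_k}.
$$

As $m\to\infty$, the sum tends to $(1+\nu)\int_0^1t^\nu e^{x(1-t)}dt$, locally uniformly in $x$. Define

$$
\Phi_\nu(x)=\frac1{\Gamma(1+\nu)}\int_0^1t^\nu e^{-xt}\,dt .
$$

Since $(2+\nu)_m/(2)_m\sim m^\nu/\Gamma(2+\nu)$, we find

$$
\det(1+X_n)\sim n^{\nu_0}\,\frac{x\,\Phi_{\nu_0}(x)}{1-e^{-x}} .
\tag{15}
$$

Together with Lemma 3, this settles the case of bounded $\omega$.

For $|\omega|\to\infty$ we return to the operator $K$ of the model. The bound used in (12), now applied on the whole plane together with (10), gives $\|X\|_2^2=O(|\omega|^{-2}\log|\omega|)$. Hence $\det_2(1+X)\to1$.

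Moreover, $\int|g|\,(K-K^V)(w,w)\,d^2w=O(1/|\omega|)$. On the unit discs about $0$ and $\omega$ this follows from $K(w,w)\le1/\pi$. Elsewhere it follows from $|g|\le2/|\omega|$ and (10). Therefore

$$
\det(1+X)\sim B(z_1,z_2)\equiv\exp\int\frac{K(w,w)\,d^2w}{(z_1-w)(\bar z_2-\bar w)} .
\tag{16}
$$

The angular mean of $g$ is $|w|^{-2}$ for $|w|>|\omega|$, and zero for $|w|<|\omega|$. Consequently,

$$
\log B-\log A(0)+\nu(0)\log|\omega|^2=\frac1\pi\int(\nu(w)-\nu(0))\Big(g-\frac{\mathbf 1_{|w|>1}}{|w|^2}\Big)d^2w .
$$

Suppose that $\delta=\varepsilon|\omega|\to0$, and use $|\nu(w)-\nu(0)|\le\min(1,c\varepsilon(1+|w|))$. The disc $|w|\le2|\omega|$ contributes $O(\delta)$. Outside this disc the last factor is $O(|\omega||w|^{-3})$, so the contribution is $O(\delta\log(1/\delta))$. Thus $B\sim A(0)|\omega|^{-2\nu(0)}$.

Since $\Phi_\nu(x)\sim x^{-1-\nu}$ as $x\to\infty$, uniformly in $\nu\in[0,1]$, the two ranges match. Inserting (15) and (16) into (11) and (4), we have proved the following.

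**Theorem 2.** *Assume (2), and let $z_1\ne z_2$ be arbitrary sequences with $\omega=z_2-z_1$. If $\varepsilon|\omega|\to0$, then*

$$
\mathbb E\,[\mathcal O_{12}\mid z_1,z_2]=-(1+o(1))\,A(z_1)\,\frac{\Phi_{\nu(z_1)}(|\omega|^2)}{1-e^{-|\omega|^2}} .
$$

*If $|\omega|\to\infty$, with no further restriction, the conditional mean is $-(1+o(1))B(z_1,z_2)/|\omega|^2$.*

At full filling, $\Phi_1(x)=[1-(1+x)e^{-x}]/x^2$ is the Chalker–Mehlig function. For $\nu>0$ we also have

$$
\frac\nu\pi\int\Phi_\nu(|\omega|^2)\,d^2\omega=\frac1{\Gamma(1+\nu)} .
\tag{17}
$$

The right side is $\mathbb E\,Y_{1-\nu}^{-1}$. This is the leading order of the sum rule $\sum_j\mathcal O_{ij}=1$, and gives an independent check of Theorems 1 and 2.

## 4. Strong and weak nonhermiticity

### 4.1 Critical temperatures

By *critical scaling* we mean

$$
\beta=\frac1{hn}\ \ (h>0\text{ fixed}),\qquad N=n(1-\tau^2)\to\infty,\qquad\tau\to\tau_0\in[0,1].
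\tag{18}
$$

For $\tau_0<1$ this is strong nonhermiticity. For $\tau_0=1$ it includes every regime in which the weak nonhermiticity parameter $a^2=n(1-\tau^2)$ diverges, however slowly. Here $\varepsilon=O(N^{-1/2})$. We use the coordinate and profile

$$
\xi=\frac{z-\tau\bar z}{\sqrt N},\qquad F(\xi)=\Big(1+\frac{e^{|\xi|^2/h}}{e^{1/h}-1}\Big)^{-1}.
$$

Comparing $\sum_m f(m)$ with an integral gives $\beta\mu=\log(e^{1/h}-1)+O(1/n)$. Since $Q(z)=n|\xi|^2$, Lemma 2 yields

$$
\nu(z)=F(\xi)+O(N^{-1/2}),\qquad \nu(z)\le c\,e^{-c'|\xi|^2}.
\tag{19}
$$

Substituting $w=z+\sqrt Nv$ in (7) gives

$$
\log A(z)=\nu(z)\log N+\frac1\pi\int_{|v|>N^{-1/2}}\big[\nu(z+\sqrt Nv)-\nu(z)\mathbf 1_{|v|<1}\big]\frac{d^2v}{|v|^2}.
$$

For $|v|<1$ the bracket is $O(|v|)$, by (8). For $|v|>1$ it is at most $c\exp[-c'({\rm Im}\,\xi+(1+\tau){\rm Im}\,v)^2]$, by (19). These bounds give $A(z)\le cN$ for all $z$, and they justify dominated convergence for bounded $\xi$. We thus obtain:

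**Theorem 3.** *In the scaling (18), uniformly for bounded $\xi$, we have $\chi(z)\to1-F(\xi)$ and $A(z)\sim\Lambda(\xi)N^{F(\xi)}$, where*

$$
\log\Lambda(\xi)=\frac1\pi\int\big[F(\xi+v-\tau_0\bar v)-F(\xi)\mathbf 1_{|v|<1}\big]\frac{d^2v}{|v|^2}.
$$

*For fixed $\xi$, put $\chi=1-F(\xi)$. Conditionally on $z_1=z$,*

$$
\frac{\mathcal O_{11}}{\Lambda(\xi)N^{1-\chi}}\longrightarrow\frac1{Y_\chi}\quad\text{in distribution.}
$$

*For $1\ll|z_2-z|\ll\sqrt N$,*

$$
\mathbb E[\mathcal O_{12}\mid z_1=z,z_2]\sim-\Lambda(\xi)N^{1-\chi}|z_2-z|^{-4+2\chi}.
$$

Every value $\chi\in(0,1)$ occurs for some $h$ and $\xi$.

### 4.2 The Poisson limit

Let $\tau$ be fixed and $n\beta\to0$. Then $e^{\beta\mu}\sim n\beta$ and $\varepsilon=O(\sqrt\beta)$. In particular, $\chi(z)\to1$ everywhere.

By (8), the region $1<|w-z|<\sqrt n$ contributes $\nu(z)\log n+O(\sqrt{n\beta})$ to $\log A$. The rest of the plane contributes $O(n\beta\log(1/n\beta))$. To see this, use $\nu\le cn\beta$ up to radius $\beta^{-1/2}$, and ${\rm Tr}\,K=n$ beyond it.

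If $\beta Q(z)\to u<\infty$, then $\nu(z)=(1+o(1))n\beta e^{-u}+O(\sqrt\beta)$. Theorem 1 now gives, conditionally on $z_1=z$,

$$
n\beta\log n\to\lambda\in[0,\infty)\quad\Longrightarrow\quad\mathcal O_{11}\to\exp(\lambda e^{-u})\ \text{ in probability.}
$$

The level statistics thus reach the Poisson value $\chi=1$ as soon as $1/\beta\gg n$. The overlaps approach the normal-matrix value 1 only when $1/\beta\gg n\log n$.

## 5. Number variance and eigenvector exponents

Throughout this section we assume (18), fix $\xi$, and write $\nu=F(\xi)$ and $\chi=1-\nu$.

### 5.1 The slope

Let $D$ be the disc of radius $L$ about $z$, and let $n_D$ count the eigenvalues in it. By Lemmas 1 and 2, on $D$ we have

$$
R_1\to\frac\nu\pi,\qquad R_2(u,v)\to\frac{\nu^2}{\pi^2}\big(1-e^{-|u-v|^2}\big).
$$

Hence ${\rm Var}\,n_D\to\nu L^2-(\nu/\pi)^2\int_D\int_De^{-|u-v|^2}$, and

$$
\lim_{L\to\infty}\lim_{n\to\infty}\frac{{\rm Var}\,n_D}{\mathbb E\,n_D}=1-\nu=\chi .
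$$

So $\chi$ is the local level compressibility, and **the growth exponent of the self-overlap is one minus the slope of the number variance**. The unit slope quoted in [13] for strong nonhermiticity is attained only as $\nu\to0$.

The same relation holds with the slope of the Hermitian model, after averaging over imaginary parts. Let $J$ be a bounded interval. Theorem 1 and the bound $A\le cN$ give $\mathbb E[\mathcal O_{11}\mid z_1]\le cN$ uniformly. It follows that $\mathbb E[\log\mathcal O_{11}\mid z_1]/\log N$ is bounded and converges pointwise to $F(\xi)$. By (19) and dominated convergence,

$$
\frac{\mathbb E\sum_{{\rm Re}\,\xi_i\in J}\log\mathcal O_{ii}}{\log N\;\,\mathbb E\,\#\{i:{\rm Re}\,\xi_i\in J\}}\longrightarrow\frac{\int_{J\times\mathbb R}F^2\,d^2\xi}{\int_{J\times\mathbb R}F\,d^2\xi}.
$$

As $J$ shrinks to a point $x$, the right side tends to $1-\chi_H(x)$, where

$$
\chi_H(x)=\frac{\int F(1-F)(x+iy)\,dy}{\int F(x+iy)\,dy}.
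$$

The bulk kernel of the Hermitian model is the Fourier transform of $y\mapsto F(x+iy)$ [11, 12]. By Plancherel's theorem, $\chi_H$ is therefore its level compressibility. It does not depend on $\tau$, and $\chi_H(0)\sim h/2$ for small $h$, as in [13].

### 5.2 Spectral projectors

Let $P_D=\sum_{z_i\in D}P_i$. Then

$$
\mathbb E\,{\rm Tr}\,P_DP_D^\dagger=\int_DR_1\,\mathbb E[\mathcal O_{11}\mid z_1]+\int_D\int_DR_2\,\mathbb E[\mathcal O_{12}\mid z_1,z_2].
$$

Theorem 3 shows that $A(u)/A(z)\to1$ uniformly on $D$. Also, $R_2(u,v)\le c(1-e^{-|u-v|^2})$, since $K\le1$. Theorems 1 and 2 and the sum rule (17) therefore give

$$
\lim_{n\to\infty}\frac{\mathbb E\,{\rm Tr}\,P_DP_D^\dagger}{A(z)}=\frac{\nu^2}{\pi^2}\int_D\int_{D^c}\Phi_\nu(|u-v|^2)\,d^2v\,d^2u .
$$

The area of $D\setminus(D+\omega)$ is of order $L\min(|\omega|,L)$, and $\Phi_\nu(|\omega|^2)\asymp(1+|\omega|)^{-2-2\nu}$. For large $L$, the limit is thus of order

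$$
L\quad(\chi<\tfrac12),\qquad L\log L\quad(\chi=\tfrac12),\qquad L^{2\chi}\quad(\chi>\tfrac12).
$$

The perimeter law for the squared norm of a spectral projector breaks down exactly at half filling.

### 5.3 Participation ratios

A nonnormal matrix supplies its own orthonormal basis. Order the eigenvalues by their distance $r_k=|z_k-z_1|$ from $z_1$, and apply Gram–Schmidt to the right eigenvectors in that order. In this Schur basis, the left eigenvector of $z_1$ has weights $w_k=|\ell_k|^2/\mathcal O_{11}$.

Let $\tau$ be fixed, let $q>1$, and condition on $z_1=z$. We show that

$$
-\frac{\log\sum_kw_k^q}{\log n}\longrightarrow\min\{q-1,\ (1-\chi)q\}\quad\text{in probability.}
\tag{20}
$$

By Theorem 3, $w_1=1/\mathcal O_{11}=n^{-\nu+o(1)}$ in probability. Together with Hölder's inequality $\sum w_k^q\ge n^{1-q}$, this gives the required lower bound on the sum.

For the upper bound, fix a small $\delta$ with $1/\delta$ an integer. Let $\mathcal O(r)$ be the product (3) restricted to $r_j\le r$. Apply the expansion behind (11) to $g=|w|^{-2}\mathbf 1_{|w|\le n^{t/2}}$, for $0\le t\le1$. By (8) and (10), $\Theta\le\nu t\log n+c$.

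Markov's inequality and a union bound now show that, with probability tending to one, for all $t\in\{0,\delta,\dots,1\}$,

$$
\mathcal O(n^{t/2})\le n^{\nu t+\delta},\qquad\#\{k:r_k\le n^{t/2}\}\le n^{t+\delta},\qquad\max_kE_k\le n^\delta .
$$

By (3), $w_k\le\mathcal O(r_k)E_k/(r_k^2\mathcal O_{11})$ for $k\ge2$. The contributions to $\sum w_k^q$ are then bounded as follows.

* The region $r_k\le1$ gives at most $(\mathcal O(1)/\mathcal O_{11})^q\le n^{-q\nu+O(\delta)}$.
* The shell $n^{t/2}<r_k\le n^{(t+\delta)/2}$ gives at most $n^{t+q(\nu t-t-\nu)+O(\delta)}$. The exponent is affine in $t$, with endpoint values $-q\nu$ and $1-q$.
* The region $r_k>\sqrt n$ gives at most $n^{1-q+q\delta}$, since $w_k\le E_k/r_k^2$.

Letting $\delta\to0$ proves (20).

The fractal dimensions in this basis are therefore $D_q=\min\{1,(1-\chi)q/(q-1)\}$ for $q>1$. They drop below one for $q>1/\chi$ and tend to $1-\chi$ as $q\to\infty$. This differs from the relations proposed in [9, 10], which involve $D_2$ and $D_1$ in the site basis of a Hermitian system.

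## 6. Conclusions

We have determined the limit law of the diagonal overlaps and the mean off-diagonal overlaps of the ensemble (1) under condition (2). At critical temperatures, with $n(1-\tau^2)\to\infty$, the level compressibility fixes the growth exponent of the condition numbers, the shape of their distribution and the decay exponent of the off-diagonal overlaps. The mechanism is that, in (3), each scale of distance contributes to $\log\mathcal O_{11}$ in proportion to the fraction of occupied states.

Condition (2) excludes two scalings considered in [13]: weak nonhermiticity at fixed $a$, and the surface scaling $\beta\asymp n^{-1/2}$. In both, the filling varies on the microscopic scale and Lemma 3 does not apply.

We have also not shown that these laws extend to disordered lattice systems. They suggest a test for models such as that of [8]. If the critical Petermann factor grows like $n^\nu$, the mean off-diagonal overlap should decay as $|\omega|^{-2-2\nu}$, and the level compressibility should be $1-\nu$.
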